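# NEAREST-NEIGHBOR DISTANCES FROM A SELF-SIMILAR DISTRIBUTION CAN HAVE EVERY SUBSEQUENTIAL LIMIT LAW

Claude

*Autonomous unpublished manuscript*

We show that the Gaussian limit law for the log minimum distance does not extend to self-similar distributions with overlaps. Given $\alpha,\gamma\in(0,1)$, we construct a self-similar measure on the line, of dimension $\alpha$ and without exact overlaps, for which every probability distribution is the limit of a linear normalization of the log minimum distance along some sequence of sample sizes $n$. The scale constants are at least $(\log n)^\gamma$. The same holds for the log probability of a small interval. The measure is generated by finitely many similarities with two contraction ratios and specially chosen parameters.

## 1. Introduction and preliminaries.

1.1. *Introduction.* The precision of a nearest-neighbor estimate of dimension depends on how much the probability of a small ball varies with its center. Cutler and Dawson (1990) treated measures generated by mixing digit sequences. They proved that, unless a certain variance vanishes, the log minimum distance in a sample of size $n$ has Gaussian fluctuations of order $(\log n)^{1/2}$. They offered this as support for the log normality proposed by Farmer, Ott and Yorke (1983), and suggested that stable laws might occur in degenerate cases. Related results include the laws of the iterated logarithm of Przytycki, Urbański and Zdunik (1989) for conformal repellers and the central limit theorem of Leplaideur and Saussol (2012) for certain nonconformal expanding maps.

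These results compare a ball with cylinder sets, which is difficult when the cylinders overlap. For the first-order theory of self-similar measures this difficulty has been overcome. Feng and Hu (2009) proved that every such measure is exact-dimensional. Hochman (2014) computed the dimension on the line under a weak separation condition, and recent preprints remove that condition [OpenAI (2026); Kittle and Kogler (2026)]. It is natural to ask whether the central limit theorem, perhaps with a different normalization, also holds for all self-similar measures of fractional dimension.

We show that it does not. A single self-similar measure can produce every limit law along subsequences, as the universal laws of Doeblin (1940) do for sums of independent variables. Its fluctuations can exceed any prescribed power of $\log n$ below the first, which is the largest range that exact dimensionality allows.

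Our measures have extremely close but distinct cylinders, a phenomenon first exhibited by Baker (2021) and Bárány and Käenmäki (2021). The new feature is that, when two contraction ratios are nearly commensurable, a great many of these near coincidences are governed by one random integer. We make no claim about Lebesgue-typical parameters.

1.2. *Self-similar measures and the log minimum distance.* A self-similar measure is the probability measure satisfying $\mu=\sum p_i\,\mu\circ f_i^{-1}$, where the $f_i$ are finitely many affine contractions of $\mathbb R$ with ratios $r_i$, and $(p_i)$ is a positive probability vector. It depends weakly continuously on these data, and it has no atoms unless it is a point mass. Put
$$h=-\sum p_i\log p_i,\qquad \chi=-\sum p_i\log |r_i|.$$
Let $X,X_1,X_2,\dots$ be i.i.d. from $\mu$. Write $I(x,\varepsilon)=[x-\varepsilon,x+\varepsilon]$ and $\rho_n(x)=\min_{i\le n}|X_i-x|$.

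THEOREM 1.2.1 [Feng and Hu (2009)]. *As $\varepsilon\to0$, $\log\mu(I(X,\varepsilon))/\log\varepsilon$ converges a.s. to a constant $\dim\mu\le h/\chi$.*

It follows that $\log\rho_n(X)/\log(1/n)\to1/\dim\mu$ a.s. [Cutler and Dawson (1990), Theorem 1.2.1].

An *exact overlap* occurs when two different words in the $f_i$ define the same map. This forces $\dim\mu<h/\chi$, as one sees by merging equal maps in an iterate of the system.

1.3. *The family of measures.* Fix $\alpha,\gamma\in(0,1)$ and $0<\eta<\min\{1/20,(1-\gamma)/8\}$. Let $b>100$ be a large prime with
$$2\log_b(2/\alpha)\le\eta. \tag{1.3.1}$$
Vectors are measured in the maximum norm, and $e_1,\dots,e_4$ is the standard basis of $\mathbb R^4$.

We use a machine with states $i\in\{0,1,2\}$. Given an instruction $c\in\{2,\dots,6\}$ and an input $z\in\{0,\dots,b-1\}$, it moves to a state $\varphi(c,i,z)$ and records a weight $\omega(c,i)$.

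| $c$ | Change of state | Weight |
|---|---|---|
| 2 | $0\to1$ if $z\ne0$; otherwise none | $1$ |
| 3 | $0\to2$, $1\to0$, $2\to2$ | $1$ |
| 4 | none | $2$ if $i\ne2$; otherwise $1$ |
| 5 | none | $1/3$ if $i\ne2$; otherwise $1$ |
| 6 | every state $\to0$ | $1$ |

A *letter* consists of a *type* and a *digit* $\xi\in\mathbb R^4$. Given the type, the digit is uniform on the set shown below.

| Type | Digits | Probability of the type |
|---|---|---|
| $\mathsf F$ | $\{0\}\times\{0,1\}\times\{0\}\times\{0,\dots,b-1\}$ | $p$ |
| $\mathsf K$ | $0$ and $e_1$ | $p_{\mathsf K}$ |
| $(c,i,z)$ | $0$ and $(0,\ c,\ bi-\varphi(c,i,z),\ z)$ | $p_{\mathsf K}\,\omega(c,i)$ |
| star | $0$ and $\tau$ | $p_*=1-p-1/b$ |

The constant $p_{\mathsf K}$ makes the middle two rows have total probability $1/b$. A star has contraction ratio $r\in[b^{-4},b^{-3}]$. All other letters are called *ordinary* and have ratio $1/b$.

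Let $\Delta$ be the set of differences of two digits of the same ordinary type, including $0$. The vector $\tau$ ranges over the compact set
$$\Gamma=\Big\{\sum_{l\ge1}\zeta_lb^{-l}:\zeta_l\in\Delta\Big\}.$$
Elements of $\Delta$ have norm at most $2b$, so $|\tau|\le3$. The digits of each ordinary type are distinct modulo $b$.

Let $E$ be the set of types and $d=|E|+4$. Take i.i.d. letters with ratios $r_l$ and digits $\xi_l$, and let $\mathbf 1_l\in\mathbb R^E$ be the unit vector indicating the type of the $l$th letter. For $v\in[1,2]^d$ put
$$\tilde X=\sum_{l\ge1}r_1\cdots r_l\,(\mathbf 1_l,\xi_l)\in\mathbb R^d,\qquad X=v\cdot\tilde X. \tag{1.3.2}$$
Denote their laws by $\tilde\mu$ and $\mu$. Then $\mu$ is a nonatomic self-similar measure on $\mathbb R$, with one map for each letter.

It remains to choose $p$. Write $r=b^{-\kappa}$. As $b\to\infty$,
$$(h-\alpha\chi)/\log b\to p-\alpha\{1+(\kappa-1)(1-p)\}.$$
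The convergence, with that of the $p$-derivative, is uniform for $\kappa\in[3,4]$ and $p$ in compact subsets of $(0,1)$. The limit is negative at $p=\alpha$, is positive near $p=1$, and has derivative at least $1$. So for large $b$ there is a smooth function $p=p(r)\in(\alpha,1-1/b)$ for which $h/\chi=\alpha$. We use this value. The family is then indexed by the compact space
$$\Omega=\Gamma\times[b^{-4},b^{-3}]\times[1,2]^d$$
of triples $(\tau,r,v)$.

1.4. *Summary of main results.*

THEOREM 1.4.1. *Let $\alpha,\gamma\in(0,1)$. For all parameters in a dense $G_\delta$ subset of $\Omega$, there are no exact overlaps, $\dim\mu=h/\chi=\alpha$, and the following holds. For every probability distribution $F$ on $\mathbb R$ there are integers $n_k\to\infty$, radii $\varepsilon_k=n_k^{-1/\alpha+o(1)}$ and constants $a_k$ with*
$$(\log n_k)^\gamma\le a_k=o(\log n_k)$$
*such that*
$$\frac{\alpha\{\log\varepsilon_k-\log\rho_{n_k}(X)\}}{a_k}\to_{\mathscr D}F,\qquad \frac{\log\mu(I(X,\varepsilon_k))+\log n_k}{a_k}\to_{\mathscr D}F. \tag{1.4.1}$$

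By the convergence of types theorem, no linear normalization of the full sequence $\log\rho_n(X)$ has a nondegenerate limit. The range of $\gamma$ is best possible, since exact dimensionality forces $a_k=o(\log n_k)$ whenever $F$ is nondegenerate.

The generalized baker's map built from the $f_i$ and $p_i$ has natural measure Lebesgue $\times\,\mu$. The log probability of a small square is $\log\varepsilon+\log\mu(I(X,\varepsilon))+O(1)$. Thus log normality also fails for this piecewise affine, noninvertible map, although its natural measure has the Kaplan–Yorke dimension $1+h/\chi$.

The proof runs as follows. Switching the digit of a star moves the point, but occasionally the next few digits can be changed so as to cancel almost all of the movement. We arrange that the remainder becomes visible $m$ scales later, where it may be cancelled again. Since $r$ is only nearly a rational power of $b$, a second remainder appears after another $m$ scales. It contains the number $N$ of stars between the first two cancellations. The probability that it too can be cancelled is a function of $N$, which we prescribe through the digits of $\tau$. Each switch that survives doubles the probability of a small ball, and a great many switches share nearly the same $N$.

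Section 2 chooses the parameters. Section 3 shows that all other coincidences are negligible. Section 4 counts the surviving switches and completes the proof.

## 2. The choice of parameters.

A *program* is a word $c_1\cdots c_g$ of instructions with $c_g=6$. Given an integer $z$, let $z_1\cdots z_g$ be the base $b$ expansion of $z$ modulo $b^g$. Run the machine by $i_1=0$, $i_{l+1}=\varphi(c_l,i_l,z_l)$, and put
$$W(z)=\prod_{l=1}^g\omega(c_l,i_l).$$
Extend $W$ to $\mathbb R$ by linear interpolation. It is positive, Lipschitz and periodic. Let $\Psi$ be its value at a uniform point of $[0,b^g]$.

LEMMA 2.1. *The laws of $\Psi-y_0$, over all programs and all $y_0\in\mathbb R$, are weakly dense among the distributions on $\mathbb R$.*

PROOF. It suffices to approximate a law $F$ with compact support in $(0,\infty)$. Fix a large $k$. A *round* is a string of 4's and 5's, followed by $k$ 2's and one 3.

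A round entered in state 2 has no effect. A round entered in state 0 multiplies the weight by a number $2^x3^{-y}$ of our choice. With uniform input, it then ends in state 2 with probability $b^{-k}$, and otherwise in state 0.

Take $J$ rounds followed by $k$ 6's. At a uniform integer, $W=w_{\min(H,J)}$, where $H$ is geometric with parameter $b^{-k}$ and $w_j$ is the product of the first $j$ multipliers. For large $J$, every atom of $\min(H,J)$ has mass at most $b^{-k}$. The numbers $2^x3^{-y}$ are dense in $(0,\infty)$, so the $w_j$ can be placed arbitrarily near the corresponding quantiles of $F$.

Finally, $W(z)=W(z+1)$ unless the last $k$ digits of $z$ all equal $b-1$. So interpolation matters only with probability at most $b^{-k}$. □

Until the end of the proof of Theorem 4.1, fix a program and a nonempty open set $O\subset\Omega$. Choose $\zeta_1,\dots,\zeta_{L_0}\in\Delta$, an open interval $J_0$ and an open cube $U_0$ such that $(\tau,r,v)\in O$ whenever $\tau\in\Gamma$ has an expansion beginning with these digits, $r\in J_0$ and $v\in U_0$. Put
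$$\zeta_l=e_1\quad(l>L_0),\qquad \tau_L=\sum_{l\le L}\zeta_lb^{-l}.$$
Let $\lambda_L$ be the first coordinate of $\tau_L$, and let $\lambda=\lim\lambda_L$. Note that $\lambda$ is not a $b$-adic rational.

The next lemma will let us control switches through the first coordinate alone. Consider sequences $\mathbf z$ whose $l$th term consists of a label (ordinary or star) and a number $z_l\in\{0,\pm1\}$. Define
$$\Phi_{\mathbf z}(r,x)=x+\sum_{l\ge1}r_1\cdots r_l\,z_lx_l,$$
where $(r_l,x_l)=(1/b,1)$ for an ordinary term and $(r_l,x_l)=(r,x)$ for a star.

LEMMA 2.2. *There is an open interval $J_1\subset J_0$ with the following property. If $L$ is large, $r\in J_1$ and $|\Phi_{\mathbf z}(r,\lambda_L)|\le b^{-2L}$, then the first $L$ terms of $\mathbf z$ are ordinary.*

PROOF. Write $\phi_{\mathbf z}=\Phi_{\mathbf z}(\cdot,\lambda)$, which is analytic in $|r|<1/b$. If $\mathbf z$ contains a star, then $\phi_{\mathbf z}(0)$ differs from $\lambda$ by a $b$-adic rational, so $\phi_{\mathbf z}\not\equiv0$. Each of its zeros in $J_0$ therefore belongs to one of the countably many sets
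$$E_{j,k}=\{r\in J_0:\ \phi_{\mathbf z}^{(j)}(r)=0\text{ and }|\phi_{\mathbf z}^{(j+1)}(r)|\ge1/k\text{ for some }\mathbf z\}.$$

We claim that these sets are null. By Cauchy's estimates, derivatives of any fixed order are uniformly bounded on $J_0$, and they differ by $O(b^{-n})$ for two sequences with the same first $n$ terms. Suppose $r,r'\in E_{j,k}$ come from two such sequences, and $|r-r'|$ is less than a suitable constant depending on $j,k$. Taylor's formula gives $|r-r'|/(2k)\le Cb^{-n}$. Thus $E_{j,k}$ is covered by $O(6^n)$ intervals of length $O(b^{-n})$, which proves the claim.

Choose $r_0\in J_0$ outside all these sets. The sequences with a star among their first $L_0$ terms form a compact set. On it, $|\Phi_{\mathbf z}(r,x)|$ is bounded away from zero for $(r,x)$ near $(r_0,\lambda)$. This defines $J_1$ and excludes such sequences for large $L$.

Suppose instead that the first star is term $l+1$, with $L_0\le l<L$. Then $b^l\lambda_L$ is within $2r+b^{-L}$ of an integer. But its fractional part lies in $[1/b,1/(b-1)]$, a contradiction. □

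Fix $\bar r=b^{-\kappa}\in J_1$, where $\kappa$ is rational with denominator $q$ in lowest terms. We now let an integer $m$ tend to infinity. Constants may depend on everything chosen so far, but not on $m$. An event is *likely* if its probability tends to $1$. Put
$$\theta=b^{-m},\quad T=m^\eta,\quad w=\lfloor m^{1-\eta}\rfloor,\quad Q=m^{1-8\eta},\quad \ell=\lceil2\log_bm\rceil.$$
Choose $L\asymp\log m$ so that
$$\delta=(p_{\mathsf K}/2)^L\asymp m^{-5\eta}.$$
Let $M=b^{\ell_2}$ be a power of $b$ with $\sqrt m/\log m\le M=o(\sqrt m)$. It will be specified in Lemma 4.2.

Let $u\in\mathbb Z^4$ be $e_2$ times the $\ell$-digit integer whose base $b$ expansion is
$$\underbrace{1\cdots1}_{\ell-g-\ell_2}\ c_1\cdots c_g\ \underbrace{1\cdots1}_{\ell_2}. \tag{2.1}$$
Our parameters are
$$r=\bar r/(1+\theta),\qquad \tau=\tau_L+\theta e_4+\theta^2u. \tag{2.2}$$

To see that $\tau\in\Gamma$, note that $e_2,e_4\in\Delta$. For the places $c_1,\dots,c_g$ of $u$, use the nonzero digits of the types $(c_l,i_l,0)$ along the run with input $0$. Their third coordinates telescope to zero. Hence $(\tau,r,v)\in O$ for all $v\in U_0$ and all large $m$.

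## 3. The probability of a small interval.

Give each ordinary letter length $1$ and each star length $\kappa$. The *depth* of a letter is the total length up to and including it, and lies in $q^{-1}\mathbb Z$.

Cut the sequence of letters before each star. Block $0$ is the initial run of ordinary letters, possibly empty. Block $j\ge1$ is the $j$th star together with the run that follows it. Let $n_j$ be the number of ordinary letters in block $j$, let $s_j$ be the depth at its end, and put $d_j=s_j-n_j$. The product of the ratios through block $j$ is
$$R_j=b^{-s_j}(1+\theta)^{-j}.$$
Call block $j$ *short* if $n_j\le(\log m)^2$. It is likely that all blocks beginning before depth $4m$ are short. Note that $j\le m$ whenever $d_j\le3m$.

If the ordinary digits of block $j$ are $\xi_1,\dots,\xi_{n_j}$, its *value* is $V_j=\sum_l\xi_lb^{n_j-l}\in\mathbb Z^4$. Let $\mathscr V_j$ be the set of values available with the same types. Given the types, the value determines the ordinary digits, because these are distinct modulo $b$. If $Z_i\in\mathscr V_i-V_i$ for each $i$, then
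$$|Z_i|\le3b^{n_i},\qquad \sum_{i>j}|Z_i|b^{-s_i}\le4\bar r\,b^{-s_j}\le b^{-s_j-2}. \tag{3.1}$$

Let $x\in\mathbb Z^4$ with $1\le|x|\le m^3$. We say that block $i$ *absorbs $x$ at depth $t$* if it is short and
$$V_i+b^{s_i-t}x\in\mathscr V_i.$$
By (3.1) at most one block does so, and it lies within depth $2(\log m)^2$ of $t$.

We first show that a displacement which is cancelled very accurately must be absorbed. We need the following case of Theorem 2 of Evertse (1984). It is obtained by taking there the infinite places and the places above $b$, with one real place distinguished. The use of such inequalities to exclude lacunary expansions follows Corvaja and Zannier (2002).

Put $\beta=b^{1/q}$, which has degree $q$, and let $\mathrm{Nm}$ be the norm of the field $\mathbb Q(\beta)$.

THEOREM 3.1 (Evertse). *For each $J$ there is $c>0$ with the following property. Let $x_i=y_i\beta^{k_i}$ be at most $J+1$ numbers, with $y_i\in\mathbb Z[\beta]$ and integers $k_i\ge0$. Suppose that no nonempty subsum vanishes and that all conjugates of the $x_i$ have modulus at most $H$. Then*
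$$\Big|\sum x_i\Big|\prod|\mathrm{Nm}(y_i)|\ge cH^{-1/2}\max|x_i|.$$

LEMMA 3.1. *It is likely that the following holds for all $t\in q^{-1}\mathbb Z\cap[m,3m]$ and all $x$ of the form $\pm e_4$ or $\pm(u+Ne_4)$, where $N\in\{0,\dots,m\}$. If $s_k\ge t+T$, $Z_i\in\mathscr V_i-V_i$ and*
$$\Big|b^{-t}x-\sum_{i\le k}Z_ib^{-s_i}\Big|\le\tfrac13b^{-s_k}, \tag{3.2}$$
*then exactly one $Z_i$ with $i\le k$ is nonzero, and it equals $b^{s_i-t}x$.*

PROOF. We first show that the left side of (3.2) vanishes. Fix $t$ and an integer $a$ with $|a|\le m^3$, representing one coordinate of $x$. Let $t_l$ be the depth of letter $l$. Starting from $y_0=ab^{-t}$, put
$$y_l=y_{l-1}/\bar r\quad\text{at a star},\qquad y_l=by_{l-1}-z_l\quad\text{at an ordinary letter},$$
where $z_l$ is an integer nearest to $by_{l-1}$. Put $z_l=0$ at stars. Call time $l$ *active* if $|y_l|\ge1/(2b)$. A nonzero $z_{l+1}$ requires $l$ to be active.

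Suppose (3.2) holds. At the end of each block $j\le k$, the number $y_l$ equals the chosen coordinate of
$$b^{s_j}\Big(b^{-t}x-\sum_{i\le j}Z_ib^{-s_i}\Big).$$
Indeed, this vector has norm at most $1/3$, and at most $4\bar r$ if $j<k$, by backward induction from (3.2). Forward induction then identifies the two numbers: they are congruent modulo $1$ when $n_j\ge1$, and $Z_j=0$ when $n_j=0$.

Consequently, before the end of block $k$, *no active time is followed by a star*. Also $|z_l|\le(b+1)/2$, except just after a star, where $|z_l|\le4b+1$. These bounds give
$$\sum_{i>l}|z_i|b^{t_l-t_i}\le\frac{b+1}{2(b-1)}\le\frac23\qquad\text{whenever }z_l\ne0, \tag{3.3}$$
the sum being taken to the end of block $k$.

Suppose that $y_l\ne0$ at the end of block $k$. Then it is nonzero at all earlier times. Fix $J$. We claim that, for large $m$ and $\sqrt T\le n\le T/(5q)$, more than $J$ active times have depth in $[t+n,t+5qn)$.

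If not, let $l$ be the first time in this range and $l'$ the last inactive one. Then $D=t_{l'}-t_l\ge4qn-O_J(1)$, and
$$y_{l'}=y_lb^D-\sum_{l<i\le l'}z_ib^{t_{l'}-t_i} \tag{3.4}$$
has at most $J+1$ nonzero terms on the right. By (3.3), a nonempty subsum of these terms that omits $y_lb^D$ has modulus at least $1/3$. Since $0<|y_{l'}|<1/3$, a subsum containing $y_lb^D$ cannot vanish either.

We have $y_l\in\mathbb Z[\beta]$. Every nonzero $z_i$ has $t_i\ge t-\log_b(2|a|)$, so the conjugates of $y_l$ have modulus at most $Cm^3b^n\le b^{2n}$. In particular $|y_l|/|\mathrm{Nm}(y_l)|\ge b^{-2(q-1)n}$. Theorem 3.1, applied to (3.4) with $H=b^{2n+D}$, gives
$$1\ge c_Jb^{D/2-(2q-1)n}\ge c_J'b^n.$$
This is false for large $m$, which proves the claim.

There are at least $c\log m$ disjoint ranges of this kind, with $c$ independent of $J$. So at least $cJ\log m$ active times occur before any active time is followed by a star. The sequence $(y_l)$ is adapted to the letters, so this has probability at most $(1-p_*)^{cJ\log m}$. There are $O(m^4)$ pairs $(a,t)$. Taking $J$ large, it is likely that (3.2) always implies
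$$b^{-t}x=\sum_{i\le k}Z_ib^{-s_i}.$$

Let $Z_i$ be the first nonzero term. By (3.1), the terms $Z_jb^{-s_j}$ with $s_j-s_i\in\mathbb Z$ have nonzero sum. The linear independence of $1,\beta,\dots,\beta^{q-1}$ over $\mathbb Q$ then gives $s_i-t\in\mathbb Z$. Also, by (3.1),
$$|b^{s_i-t}x-Z_i|\le b^{-2}.$$
All base $b$ digits of the integer $|x|$ lie in $\{1,\dots,6\}$. If $s_i<t$, then $b^{s_i-t}|x|$ is either less than $1/b$ or has fractional part in $[1/b,7/b]$. Neither is compatible with the last inequality. Hence $s_i\ge t$ and $Z_i=b^{s_i-t}x$. The remaining terms sum to zero, and so vanish by (3.1). □

We now identify the switches that survive. For $j\ge1$, put $\sigma_j=1$ if the star of block $j$ has digit $\tau$, and $\sigma_j=-1$ otherwise.

- Block $j$ is *open* if $n_j\ge L$ and $V_j+\sigma_jb^{n_j}\tau_L\in\mathscr V_j$.
- An open block $j$ *passes the first test* if some block $j'$ absorbs $\sigma_je_4$ at depth $d_j+m$. We then put $N_j=j'-j$.
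- Such a block *passes the second test* if some block absorbs $\sigma_j(u+N_je_4)$ at depth $d_j+2m$.

An open block is *alive at depth $s$* if $d_j\le s$ and it passes each test whose depth is at most $s$. Let $G(s)$ be the number of such blocks. The depths $d_j$ of open blocks are more than $L$ apart, so
$$|G(s)-G(s')|\le3(|s-s'|/L+1). \tag{3.5}$$

Call a block *marked* if its ordinary letters numbered $L_0+1,\dots,L$ exist, have type $\mathsf K$ and have equal digits. Base $b$ expansions with digits $0,\pm1$ are unique, so the first coordinate shows that open blocks are marked. Openness depends only on the star and the next $L$ letters, since the later digits cannot change, by distinctness modulo $b$. As each $\zeta_l$ lies in $\Delta$, a block is open with probability at least $c\delta$. It is marked with probability at most $C\delta$.

The *centers* of block $j$ are $d_j$, $d_j+m$ and $d_j+2m$. Among the marked blocks with $d_j\le3m$, call one *crowded* if it has a center within $10T$ of a center of another.

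Marked blocks occur at two prescribed depths with probability $O(\delta^2)$, because they involve disjoint letters. The expected number of crowded blocks is therefore $O(mT\delta^2)=O(m^{1-9\eta})$.

Let $B_k$ consist of the blocks $1\le j\le k$ that are crowded or have a center within $10T$ of $s_k$. By Markov's inequality, it is likely that
$$|B_k|\le Q\quad\text{for all }k. \tag{3.6}$$

A *rival at level $k$* is a choice of digits for blocks $0,\dots,k$, with the actual types, whose contribution to (1.3.2) is within $R_k/4$ of the actual contribution. A rival *switches* block $j$ if it changes the digit of its star. Let $\mathscr N_k$ be the number of rivals, including the actual digits. Let $\mathscr N_k^B$ be the number that switch no block of $B$.

LEMMA 3.2. *It is likely that, whenever $s_k\le8m/3$,*
$$\mathscr N_k^{B_k}\le2^{G(s_k)}\qquad\text{and}\qquad\mathscr N_k\ge2^{G(s_k)-Q}.$$

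PROOF. Assume that the blocks are short and that (3.6) and the conclusion of Lemma 3.1 hold. Consider a rival that switches no block of $B_k$. Let $Z_i$ be the change in $V_i$, and put
$$S_j=\sum_{i\le j}R_i\big(Z_i-1_{\{i\text{ switched}\}}\,\sigma_ib^{n_i}\tau\big).$$
Since $|S_j-S_{j-1}|\le6rR_{j-1}$, backward induction gives
$$|S_j|\le R_j/4\qquad(j\le k). \tag{3.7}$$
The $Z_i$ are integer vectors, so (3.7) determines them successively from the set of switched blocks. For the first inequality it therefore suffices to show that every switched block is alive at depth $s_k$.

*Switched blocks are marked.* We show at the same time, by induction, that each $S_j$ has first coordinate zero. Suppose this holds for $S_{j-1}$, where $S_{-1}=0$.

If $j$ is not switched, the first coordinate of $S_j/R_j$ is an integer, and so is zero by (3.7).

If $j$ is switched, then $s_k-d_j>10T$. The first coordinate of $S_k/(R_jb^{n_j})$ has the form $\pm\Phi_{\mathbf z}(r,\lambda_L)$, and its modulus is at most $b^{-10T}\le b^{-2L}$. Lemma 2.2 gives $n_j\ge L$. The first coordinate of $S_j/R_j$ is again an integer, hence zero. Thus $Z_j$ has first coordinate $\sigma_jb^{n_j}\lambda_L$, and block $j$ is marked.

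Since the switched blocks avoid $B_k$, all their centers are more than $10T$ from each other and from $s_k$.

*The remainders.* Suppose a switched block $j$ has $Z_j=\sigma_jb^{n_j}\tau_L$. By (2.2), its contribution to $S_j$ is
$$-\sigma_jb^{-d_j-m}(1+\theta)^{-j}(e_4+\theta u). \tag{3.8}$$
Suppose block $j'$ then absorbs $\sigma_je_4$ at depth $d_j+m$, with $Z_{j'}$ the corresponding change. This adds $\sigma_jb^{-d_j-m}(1+\theta)^{-j'}e_4$. Since
$$(1+\theta)^{-j}-(1+\theta)^{-j'}=N_j\theta+O(m^2\theta^2),$$
the total becomes
$$-\sigma_jb^{-d_j-2m}\{u+N_je_4+O(m^4\theta)\}. \tag{3.9}$$
If the absorption in the second test is also carried out, the total becomes
$$O(m^4b^{-d_j-3m}). \tag{3.10}$$
We call these the successive *remainders* of block $j$. They are *due* at depths $d_j+m$, $d_j+2m$ and $d_j+3m$, respectively. A remainder due at $t$ has norm $O(m^4b^{-t})$.

*Switched blocks are alive.* Let $t<s_k$ be the second or third center of a switched block. Its *window* runs from the first block with $s_i>t-T$ to the first block with $s_i\ge t+T$. The windows are disjoint, contain no switched block, and end before block $k$.

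We proceed through the blocks in order, treating each window as one step. The induction hypothesis is that the switched blocks met so far are open, that they have passed the tests in all completed windows, and that $S_i$ is the sum of their current remainders.

Consider a block $i$ outside the windows. Every current remainder is due at depth at least $s_i+T$, so their sum is $o(R_i)$. If $i$ is not switched, (3.7) gives $Z_i=0$. If it is switched, then $b^{n_i}\tau_L\in\mathbb Z^4$ and $b^{n_i}(\tau-\tau_L)=o(1)$. So (3.7) gives $Z_i=\sigma_ib^{n_i}\tau_L$. The block is open and contributes (3.8).

Now consider the window of a center $t$ of block $j$, and let $i$ be its last block. The other remainders are due after depth $t+10T$, so their sum is $o(b^{-s_i})$. Replacing each $R_l$ by $b^{-s_l}$ within the window makes an error $O(m\theta b^{-t+2T})=o(b^{-s_i})$.

Hence (3.7), together with (3.8) or (3.9), gives (3.2) at level $i$. Here $x=\sigma_je_4$ or $x=\sigma_j(u+N_je_4)$, and the $Z_l$ outside the window are replaced by zero. By Lemma 3.1, the only change in the window is the absorption of $x$ at depth $t$. So block $j$ passes the test and acquires its next remainder. This completes the induction and proves the first inequality.

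Conversely, take any set of blocks outside $B_k$ that are alive at depth $s_k$. Switch them, make the changes permitted by openness, and carry out the absorptions due before $s_k$. These changes occur in distinct blocks, because the centers are separated. All final remainders are due after $s_k+10T$, so the result is a rival. With (3.6), this proves the second inequality. □

Forbidding switches in $B_k$ costs little.

LEMMA 3.3. *It is likely that $\mathscr N_k\le m^{3Q}\mathscr N_k^B$ for all $k\le m$ and all $B\subset\{1,\dots,k\}$ with $|B|\le Q$.*

PROOF. Condition on the types, and fix $k$ and $B$. All choices of digits for blocks $0,\dots,k$ are equally probable. Partition $\mathbb R^4$ into cubes of side $R_k/4$. Classify the choices by the cube containing their digit contribution and by their star digits in $B$.

On each class, $\mathscr N_k^B$ is at least the size of the class. Also $\mathscr N_k$ is at most the number of choices in the $81$ cubes equal or adjacent to its cube. Summing over the classes gives
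$$E(\mathscr N_k/\mathscr N_k^B)\le81\cdot2^{|B|}.$$
Apply Markov's inequality and sum over the at most $(m+1)^{Q+1}$ pairs $(k,B)$. □

THEOREM 3.2. *With $\tau$ and $r$ as in (2.2), there are $v=v_m\in U_0$ for which it is likely that*
$$\log\mu(I(X,b^{-s}))=-\alpha s\log b+G(s)\log2+O(Q\log m) \tag{3.11}$$
*uniformly in $0\le s\le5m/2$.*

PROOF. We first prove the same formula for $\tilde\mu$. Let $P_k$ be the probability of the word formed by blocks $0,\dots,k$. Then
$$\tilde\mu\big(B(\tilde X,R_k/(3b))\big)\le P_k\mathscr N_k\le\tilde\mu\big(B(\tilde X,7R_k)\big). \tag{3.12}$$
The second inequality holds because every rival has probability $P_k$ and the support of $\tilde\mu$ has diameter at most $6$.

For the first, note that if two sequences first differ in type at letter $l$, their $\mathbb R^E$ components differ by at least $r_1\cdots r_{l-1}/(2b)$. A point of the smaller ball therefore has the actual types through the star of block $k+1$. The digits after block $k$ contribute at most $9rR_k$ to the difference, so the earlier digits form a rival.

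Since $h=\alpha\chi$, the quantity $\log P_k-\alpha\log R_k$ is a value of a centered random walk with bounded steps, indexed by the letters. It is likely that this walk is $O(\sqrt m\log m)=o(Q)$ for $3m$ steps. It is also likely that consecutive $s_k$ differ by $O((\log m)^2)$. Hence (3.5), (3.6), (3.12) and Lemmas 3.2 and 3.3 show that it is likely that
$$\log\tilde\mu(B(\tilde X,b^{-s}))=-\alpha s\log b+G(s)\log2+O(Q\log m) \tag{3.13}$$
for $0\le s\le5m/2+T$.

The map $x\mapsto v\cdot x$ is Lipschitz, so (3.13) gives the lower bound in (3.11) for every $v$.

For the upper bound we average over $v$, as in Kaufman (1968). If $v$ is uniform on $U_0$, then $P(|v\cdot x|\le\varepsilon)\le C\min(1,\varepsilon/|x|)$. For integer $s$ it follows that
$$E_v\,\mu(I(v\cdot\tilde X,b^{-s}))\le Cb^{-s}+C\sum_{j=0}^sb^{j-s}\tilde\mu(B(\tilde X,b^{-j})).$$
By (3.13) and (3.5), the logarithm of the $j$th summand is at most
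$$-\alpha s\log b+G(s)\log2-(s-j)\{(1-\alpha)\log b-3/L\}+O(Q\log m).$$
The expression in braces is positive for large $m$. Markov's inequality with the factor $m^2$ now gives the upper bound for all integers $s\le5m/2$, with probability tending to $1$ jointly in $v$ and the letters. Monotonicity and (3.5) extend it to real $s$. Fubini's theorem supplies $v_m$. □

## 4. The limit laws.

It remains to find the distribution of $G(2m+w)$, which depends only on the first $3m$ letters. The letter probabilities at $r$ and at $\bar r$ differ by $O(\theta)$. The two laws of these letters thus differ by $o(1)$ in total variation, and in Lemmas 4.1 and 4.2 we compute with the probabilities at $\bar r$.

At each positive depth in $q^{-1}\mathbb Z$, record the letter covering that depth and the position within it. This is a finite irreducible Markov chain. It is aperiodic because $q$ and $q\kappa$ are coprime. Hence, given its past, its law from depth $T$ further on is within $O(e^{-cT})$ of the stationary law in total variation.

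Whether a vector is absorbed at depth $t$ is determined by the chain on $[t-T,t+T]$. The stationary probability of this event does not depend on $t$. It is the same for $x$ and $-x$, since each digit set is centrally symmetric.

For $x=e_4$ this probability is bounded below. Indeed, it suffices that a short block contain, at depth $t$, a letter of type $\mathsf F$ whose fourth coordinate is less than $b-1$. Let $\pi(N)$ denote the probability for $x=u+Ne_4$.

LEMMA 4.1. *Uniformly in $0\le N\le m$,*
$$\pi(N)=(1+o(1))\,\pi_0\,W(N/M),$$
*where $\pi_0$ does not depend on $N$ and $cm^{-\eta}\le\pi_0\le1$.*

PROOF. Suppose that $u+Ne_4$ is absorbed at depth $t$. We examine the coordinates in turn.

Second coordinates of digits change by at most $6$, and base $b$ expansions with such digits are unique. The block therefore contains $\ell$ letters, ending at depth $t$, whose second coordinates increase by the digits of (2.1). All other second coordinates are unchanged. So the $\ell-g$ letters corresponding to the 1's have type $\mathsf F$ and second coordinate $0$. The other $g$ letters have digit $0$ and types $(c_l,i_l,z_l)$, for some $i_l,z_l$.

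Only these $g$ letters change the third coordinate. With $i_l'=\varphi(c_l,i_l,z_l)$, we obtain
$$\sum_{l=1}^g(bi_l-i_l')b^{g-l}=0.$$
Since $i_g'=0$, this is equivalent to $i_1=0$ and $i_{l+1}=i_l'$ for $l<g$. The types thus describe the run of the program on the input $z_1\cdots z_g$.

In the fourth coordinate all digits lie in $\{0,\dots,b-1\}$, so the change is ordinary base $b$ addition of $N$. Let $Y\in\{0,\dots,M-1\}$ be the number formed by the fourth coordinates of the last $\ell_2$ of the $\ell$ letters. Then $z_1\cdots z_g$ must be the expansion of $\lfloor(Y+N)/M\rfloor$ modulo $b^g$.

Let $c_0$ be the stationary probability that a letter ends at a given depth. Since $Y$ is uniform, the necessary conditions just found have probability
$$c_0(p/2)^{\ell-g}(p_{\mathsf K}/2)^g\,E\,W\big(\lfloor(Y+N)/M\rfloor\big)=\pi_0W(N/M),$$
where $\pi_0=c_0(p/2)^{\ell-g}(p_{\mathsf K}/2)^g$. By (1.3.1), $\pi_0\ge cm^{-\eta}$.

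These conditions are also sufficient, unless the addition carries beyond the $\ell$ letters or the block is not short. The first exception has conditional probability $O(m/b^\ell)=o(1)$. The second has probability $O(e^{-c(\log m)^2})=o(\pi_0)$. □

LEMMA 4.2. *For a suitable choice of $M$ there are constants $A_m=o(m)$ and $a_m$, with $cm^{1-7\eta}\le a_m\le Cm^{1-6\eta}$, such that*
$$\{G(2m+w)\log2-A_m\}/a_m\to_{\mathscr D}\Psi.$$

PROOF. Write $G(2m+w)=G_1+G_2$, where $G_2$ counts the blocks with $d_j\le w$. Let $\mathscr J$ be the set of open blocks with $d_j\le w$ that pass the first test.

Both $G_1$ and $|\mathscr J|$ are sums of $O(m)$ indicators indexed by depths $t$. Each indicator is determined by the chain within distance $T$ of $t$ and of $t+m$. Two of them have covariance $O(e^{-cT})$ unless $|t-t'|$ is within $3T$ of $0$ or $m$. Both sums therefore have variance $O(mT)$. Also $EG_1=O(m/L)=o(m)$ and $E|\mathscr J|\asymp w\delta$. Put
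$$A_m=(\log2)\,EG_1,\qquad a_m=(\log2)\,\pi_0\,E|\mathscr J|.$$
These constants satisfy the stated bounds, and $\sqrt{mT}=o(a_m)$.

Now condition on the chain up to depth $3m/2$. This determines $\mathscr J$ and the numbers $d_j,\sigma_j,N_j$ for $j\in\mathscr J$. The second tests occur at the distinct depths $d_j+2m$. The same covariance estimate and Lemma 4.1 give
$$G_2=(1+o(1))\,\pi_0\sum_{j\in\mathscr J}W(N_j/M)+O_P(\sqrt{mT}). \tag{4.1}$$

Let $\nu(s)$ be the number of stars of depth at most $s$. This is a renewal process whose increments are nonconstant and have exponential tails. We have $N_j=\nu(d_j+m)-\nu(d_j)+O(T)$. Kolmogorov's inequality for the renewal times, applied after depth $0$ and after depth $m$, gives
$$\max_{j\in\mathscr J}|N_j-\nu(m)|=O_P(\sqrt w+T)=o_P(M).$$
Since $W$ is bounded and Lipschitz, (4.1) yields
$$\{G(2m+w)\log2-A_m\}/a_m=W(\nu(m)/M)+o_P(1). \tag{4.2}$$

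By the renewal central limit theorem, the distribution function of $\nu(m)$ is uniformly within some $\epsilon_m\to0$ of that of a normal variable with variance of order $m$. Choose $M=o(\sqrt m)$ so that
$$M/\sqrt m\ge\max\{\epsilon_m^{1/2},1/\log m\}.$$
The normal variable divided by $M$ has variance tending to infinity, so it is asymptotically uniform modulo $b^g$.

The same is true of $\nu(m)/M$. Indeed, within a fixed number of standard deviations of the mean, an arc modulo $b^g$ corresponds to $O(\sqrt m/M)$ intervals. The total error of the normal approximation on these intervals is $O(\epsilon_m^{1/2})$. The lemma now follows from (4.2). □

THEOREM 4.1. *Fix a nonempty open set $O\subset\Omega$, a program and $y_0\in\mathbb R$. For all large $m$ there are parameters in $O$, an integer $n$ and numbers $\varepsilon,a$ such that, as $m\to\infty$,*
$$n\to\infty,\qquad\varepsilon=n^{-1/\alpha+o(1)},\qquad(\log n)^\gamma\le a=o(\log n),$$
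*and both*
$$\frac{\alpha\{\log\varepsilon-\log\rho_n(X)\}}{a}\qquad\text{and}\qquad\frac{\log\mu(I(X,\varepsilon))+\log n}{a} \tag{4.3}$$
*converge in distribution to $\Psi-y_0$.*

PROOF. Use the parameters of Theorem 3.2 and put
$$a=a_m,\qquad\varepsilon=b^{-2m-w},\qquad n=\lfloor\varepsilon^{-\alpha}e^{-A_m-y_0a}\rfloor.$$
Then $\log n\sim2\alpha m\log b$, and the conditions on $n,\varepsilon,a$ hold.

We have $Q\log m=o(a)$. By (3.5), changing $s$ by $O(a)$ changes $G(s)$ by $o(a)$. For each fixed $y$, Theorem 3.2 and Lemma 4.2 therefore give
$$a^{-1}\log\{n\,\mu(I(X,\varepsilon e^{-ya/\alpha}))\}\to_{\mathscr D}\Psi-y_0-y. \tag{4.4}$$
Taking $y=0$ settles the second variable in (4.3).

The probability that the first variable is less than $y$ equals
$$E\{1-\mu(I(X,\varepsilon e^{-ya/\alpha}))\}^n.$$
Since $a\to\infty$, (4.4) shows that this tends to $P(\Psi-y_0<y)$ at every continuity point $y$. □

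We now prove the main result.

PROOF OF THEOREM 1.4.1. Let $F$ be a distribution and $j\ge2$. Let $O(F,j)$ be the set of parameters for which there exist $n\ge j$, $\varepsilon$ and $a$ such that
$$\Big|\frac{\log\varepsilon}{\log n}+\frac1\alpha\Big|<\frac1j,\qquad(\log n)^\gamma\le a\le\frac{\log n}{j},$$
and both variables in (4.3) have laws at Lévy distance less than $1/j$ from $F$. This set is dense in $\Omega$, by Lemma 2.1 and Theorem 4.1.

It is also open. The measure $\mu$ depends weakly continuously on the parameters and has no atoms. For fixed $n$, the variable $\rho_n(X)$ is an a.s. positive continuous function of $(X,X_1,\dots,X_n)$. For fixed $\varepsilon$, the function $x\mapsto\mu(I(x,\varepsilon))$ is continuous, is positive on the support, and depends continuously on the parameters in the uniform norm. So both laws in (4.3) vary continuously.

By Baire's theorem, the intersection of the sets $O(F,j)$, over all $j$ and a countable dense family of $F$, is a dense $G_\delta$. For parameters in this set, a diagonal choice gives (1.4.1) for every $F$.

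The second limit in (1.4.1) implies that $\log\mu(I(X,\varepsilon_k))/\log\varepsilon_k\to\alpha$ in probability. Theorem 1.2.1 then gives $\dim\mu=\alpha=h/\chi$. As noted in Section 1.2, this excludes exact overlaps. □
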